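# Weak Limits of Solutions to Perturbed Vector Quasi-Variational Inequalities with Infinitely Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lignola, Morgan and Scalzo stated three theorems on the weak Painlevé-Kuratowski upper convergence of solutions to perturbed Vector Quasi-Variational Inequalities. We find their exact range of validity. Let $U$ and $V$ be reflexive spaces, with $V$ ordered by a closed, convex, pointed cone with nonempty interior. Each of the three theorems holds if and only if the adjoint of every bounded operator from $U$ to $V$ maps the base of the dual cone onto a norm compact set.

When this condition fails and $U$ is a separable Hilbert space, we construct one unconstrained, strongly convex quadratic problem, with unique solution $0$, which is as unstable as possible. The weak limits of uniformly bounded solution sets of its hemicontinuous, strongly monotone, pointwise convergent perturbations are exactly the weakly compact, weakly connected sets containing $0$. With solution-dependent constraints, every weakly compact set containing $0$ is a limit. The perturbed operators we construct are affine, and all the assumptions of the three theorems are satisfied.

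**Key words:** *Vector Quasi-Variational Inequalities, Painlevé-Kuratowski convergence, monotone operators, dual cone, weak topology*

**Mathematics Subject Classification:** *47J20, 49J40, 49J53, 90C29*

## 1 Introduction

For scalar monotone Variational Inequalities, weak limits of solutions to suitably perturbed problems solve the limit problem. This goes back to Mosco [12], and Quasi-Variational Inequalities are treated in [9]. Lignola, Morgan and Scalzo [10] stated three vector versions, for operators with values in $\mathcal L(U,V)$, where $U$ and $V$ are arbitrary reflexive spaces. Related results are in [7], in [4] for continuous and graph convergence of the operators, and in [3] for parametric pseudomonotone problems.

The proofs in [10] pass from $u_n\rightharpoonup u$ to the strong convergence of $\langle A_nv,u_n-v\rangle$ in $V$; see formula (3) there. This is legitimate when $V$ is finite dimensional, but not in general. The difficulty is familiar in existence theory. Daniilidis and Hadjisavvas [2] noticed that the sets in the usual KKM argument can fail to be weakly compact, and worked with completely continuous operators. Yu and Yao [13] used a weak closedness assumption on the complement of the interior of the cone. As far as we know, neither the exact condition for upper convergence nor the possible limits in its absence have been determined.

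In Section 3 we show that a compactness condition on the dual cone is necessary and sufficient for each of the three theorems. Without it, one might still hope that a sufficiently well-posed problem keeps the limits close to its solution set. Section 4, which contains the main result, rules this out in Hilbert space. For a single strongly convex quadratic problem, any weakly compact connected set containing the solution is a limit of solution sets.

The construction uses isometries with orthogonal ranges, as in Cuntz [1], and the cascade realization of polynomials from linear systems theory [5]. Scalarization, and the connectedness argument in the easy half of Theorem 4.1, are standard; see [6].

## 2 Settings and Preliminaries

Let $U$ and $V\ne\{0\}$ be reflexive real Banach spaces. Let $\mathcal C\subset V$ be a closed, convex, pointed cone, and fix $e\in int\,\mathcal C$. Given $A:U\to\mathcal L(U,V)$ and a map $S:U\to2^U$ with nonempty closed convex values, consider the problems

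$$(WVQ):\quad\text{find }u\in S(u)\text{ such that }\langle Au,u-v\rangle\notin int\,\mathcal C\quad\forall\,v\in S(u),$$

$$(WLVQ):\quad\text{find }u\in S(u)\text{ such that }\langle Av,u-v\rangle\notin int\,\mathcal C\quad\forall\,v\in S(u).$$

Their solution sets are $WQ$ and $WL$. For perturbed data $A_n,S_n$ we write $WQ_n$ and $WL_n$. A problem is *unconstrained* if its constraint map is identically $U$.

Upper and lower limits of sets are sequential, and the prefixes $w$ and $s$ refer to weak and strong convergence. We write $w\text{-Lim}\,X_n=X$ when the weak upper and lower limits both equal $X$.

The operator $A$ is:

- ▷ *hemicontinuous* if $\theta\mapsto\langle A(u+\theta d),z\rangle$ is norm continuous for all $u,d,z$;
- ▷ *monotone* if $\langle Au-Av,u-v\rangle\in\mathcal C$ for all $u,v$;
- ▷ *strongly monotone* if, for some $\alpha>0$, $\langle Au-Av,u-v\rangle-\alpha\|u-v\|^2e\in\mathcal C$ for all $u,v$;
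- ▷ *W-pseudomonotone* if $\langle Av,u-v\rangle\in int\,\mathcal C$ implies $\langle Au,u-v\rangle\in int\,\mathcal C$.

Monotone operators are W-pseudomonotone. Hemicontinuity is taken in the form used in the proofs of [10]. The operators in our negative results are norm continuous, so those results do not depend on this choice.

The assumptions used in [10] are the following.

- **A1)** $A$ is hemicontinuous.
- **A2)** $\|A_nv-Av\|\to0$ for every $v$.
- **A2′)** For every $v$ there are $v_n'\to v$ with $\|A_nv_n'-Av\|\to0$.
- **A3)** $\|\langle A_nu_n,z_n\rangle\|\to0$ whenever $(u_n)$ converges weakly and $\|z_n\|\to0$.
- **S1)** If $u_n\rightharpoonup u$, then $w\text{-Limsup}\,S_n(u_n)\subseteq S(u)\subseteq s\text{-Liminf}\,S_n(u_n)$.
- **S2)** If $u_n\rightharpoonup u$, then $int\,S(u)\neq\emptyset$ and $int\bigcap_{n\ge m}S_n(u_n)\ne\emptyset$ for some $m$.

Theorems 3.1, 3.2 and 3.3 of [10] make these assertions, respectively.

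- **(T1)** A1, A2, S1, S2 and W-pseudomonotonicity of the $A_n$ imply $w\text{-Limsup}\,WQ_n\subseteq WQ$.
- **(T2)** A1, A2′, A3, S1 and monotonicity of the $A_n$ imply $w\text{-Limsup}\,WQ_n\subseteq WQ$.
- **(T3)** A1, A2, S1 and S2 imply $w\text{-Limsup}\,WL_n\subseteq WL$.

We call the data *admissible* if all the operators are monotone and norm continuous and A2, A3, S1, S2 hold. Admissible data satisfy the assumptions of all three assertions.

**Proposition 2.1** ([10], Prop. 2.1) *If $A$ is W-pseudomonotone, then $WQ\subseteq WL$. If $A$ is hemicontinuous, then $WL\subseteq WQ$.*

In particular, $WQ=WL$ and $WQ_n=WL_n$ for admissible data.

**Proposition 2.2** ([8], Lemma 3.1) *Assume S1 and S2, and let $u_n\rightharpoonup u$. Then every $v\in int\,S(u)$ belongs to $S_n(u_n)$ for large $n$.*

The base of the dual cone and the associated scalarizing function are

$$B=\{\xi\in V^*:\ \xi\ge0\text{ on }\mathcal C,\ \xi(e)=1\},\qquad\gamma(y)=\min_{\xi\in B}\xi(y).$$

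The set $B$ is nonempty, convex and weakly compact, and $\gamma$ is Lipschitz, positively homogeneous and superadditive. Moreover, $y\in\mathcal C$ if and only if $\gamma(y)\ge0$, and $y\in int\,\mathcal C$ if and only if $\gamma(y)>0$.

Separating the convex set $\{\langle Au,u-v\rangle:v\in S(u)\}$ from $int\,\mathcal C$ gives the usual scalarization.

**Proposition 2.3** *A point $u\in S(u)$ belongs to $WQ$ if and only if there is $\xi\in B$ with $\xi\langle Au,v-u\rangle\ge0$ for all $v\in S(u)$. If $u\in int\,S(u)$, this means that $\xi\circ Au=0$.*

The condition that decides the validity of (T1)–(T3) is

$$(\mathcal K):\qquad T^*B\text{ is norm compact in }U^*\text{ for every }T\in\mathcal L(U,V).$$

## 3 Convergence of Solutions

We begin with sufficiency. The proof follows [10], with convergence in $V$ replaced by convergence of $\gamma$.

**Theorem 3.1** *Assume that $(Av)^*B$ is norm compact for every $v\in U$. Then (T1), (T2) and (T3) hold for the limit operator $A$.*

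*Proof.* A weakly null sequence in $U$ tends to zero uniformly on norm compact subsets of $U^*$. Hence

$$T_n\to Av\text{ in norm and }d_n\rightharpoonup d\quad\Longrightarrow\quad\gamma(T_nd_n)\to\gamma(\langle Av,d\rangle).\tag{1}$$

Let $u$ be the weak limit of solutions $u_n$ along a subsequence. Set $u_n=u$ at the remaining indices, so that S1, S2 and A3 apply, and take all limits along the subsequence. By S1, $u\in S(u)$.

For (T3), let $v\in int\,S(u)$. Proposition 2.2 gives $\gamma(\langle A_nv,u_n-v\rangle)\le0$ for large $n$. By (1), $\gamma(\langle Av,u-v\rangle)\le0$. Any other point of $S(u)$ can be approached along a segment of interior points, so hemicontinuity extends the inequality to $S(u)$. Thus $u\in WL$.

Assertion (T1) follows from (T3) and Proposition 2.1.

For (T2), let $v\in S(u)$. Choose $v_n\in S_n(u_n)$ with $v_n\to v$, and choose $v_n'$ as in A2′. Monotonicity gives

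$$0\ge\gamma(\langle A_nu_n,u_n-v_n\rangle)\ge\gamma(\langle A_nv_n',u_n-v_n'\rangle)+\gamma(\langle A_nu_n,v_n'-v_n\rangle).$$

By (1) and A3, the right side tends to $\gamma(\langle Av,u-v\rangle)$. Hence $u\in WL\subseteq WQ$. □

Without compactness, every feasible point can be a limit of solutions, even when the operator is constant and is not perturbed.

**Theorem 3.2** *Assume that:*

i) *$A_nu=Au=T$ for all $u$ and $n$, where $T^*B$ is not norm compact;*

ii) *$S\equiv K$, where $K$ is bounded, closed and convex, with nonempty interior.*

*Then there are uniformly bounded closed convex sets $K_n\supseteq K$ such that the data with $S_n\equiv K_n$ are admissible and*

$$w\text{-Lim}\,WQ_n=K.$$

*Proof.* The set $T^*B$ is weakly compact but not norm compact. It therefore contains a sequence $\eta_n\rightharpoonup\eta$ with $\|\eta_n-\eta\|\ge c>0$. Choose unit vectors $w_n$ with $(\eta_n-\eta)(w_n)\le-c$, and pass to a subsequence such that $w_n\rightharpoonup w$. For large $n$,

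$$\eta_n(w_n-w)=(\eta_n-\eta)(w_n)-(\eta_n-\eta)(w)+\eta(w_n-w)\le-c/2.$$

After rescaling and renumbering, we obtain $z_n\rightharpoonup0$ with $\eta_n(z_n)=-1$.

Put $R=\sup\{|\eta_n(x)|:x\in K,\ n\in\mathbb N\}$ and

$$K_n=\{x+sz_n:\ x\in K,\ 0\le s\le R+\eta_n(x)\}.$$

These sets are convex, weakly compact and uniformly bounded, and they contain $K$. Since $z_n\rightharpoonup0$, their weak upper limit is $K$. So the data are admissible and $w\text{-Limsup}\,WQ_n\subseteq K$.

On $K_n$ we have $\eta_n\ge-R$. Equality holds at $x+(R+\eta_n(x))z_n$ for every $x\in K$. By Proposition 2.3 this point belongs to $WQ_n$, and it converges weakly to $x$. □

**Corollary 3.1** *For given $U$, $V$ and $\mathcal C$, each of (T1), (T2), (T3) is true if and only if $(\mathcal K)$ holds. For given $V$ and $\mathcal C$, each is true for all reflexive $U$ if and only if $B$ is norm compact.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that $T_0^*B$ is not compact. Choose a unit vector $u_0$ and $\ell\in U^*$ with $\ell(u_0)=1$, and put $Tu=T_0u+\ell(u)(e-T_0u_0)$. Then $Tu_0=e$. Since $T-T_0$ has rank at most one, $T^*B$ is not compact either.

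The bounded closed convex set

$$K=\{u:\ \|u\|\le1,\ \|u\|\le2\gamma(Tu)\}$$

has $u_0/2$ in its interior. As $T(K\setminus\{0\})\subseteq int\,\mathcal C$, we have $WQ=WL=\{0\}$. Theorem 3.2 now contradicts all three assertions.

For the last statement, compactness of $B$ implies $(\mathcal K)$. Conversely, take $U=V$ and let $T$ be the identity. □

**Example 3.1** Condition $(\mathcal K)$ holds if $U$ or $V$ is finite dimensional. It also holds for the cone of nonnegative functions in $V=H^1(0,1)$, because the embedding into $C[0,1]$ is compact.

Now let $Y$ be reflexive, $V=\mathbb R\times Y$ and $\mathcal C=\{(r,y):r\ge\|y\|\}$. With $e=(1,0)$, the set $B$ is a translate of the unit ball of $Y^*$. Thus $(\mathcal K)$ says that every operator from $U$ to $Y$ is compact. For $U=\ell^p$ and $Y=\ell^q$ with $1<p,q<\infty$, Pitt's theorem [11, Prop. 2.c.3] and the inclusion map show that (T1)–(T3) hold exactly when $p>q$. In particular, they fail for $p=q=2$.

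## 4 Limits of Solution Sets

In this section $U$ is a separable Hilbert space with inner product $(\cdot,\cdot)$, and **$(\mathcal K)$ fails**. Then $U$ is infinite dimensional. Fix an orthonormal basis $(f_j)$. The norm

$$|u|=\sum_{j\ge1}2^{-j}|(u,f_j)|\le\|u\|$$

induces the weak topology on bounded sets. For nonempty subsets of a fixed ball, $w\text{-Lim}\,X_n=X$ is equivalent to $X$ being weakly compact and $X_n\to X$ in the Hausdorff distance of $|\cdot|$.

### The limit problem

Choose $T_0$ with $T_0^*B$ not compact. There are $\xi_n,\xi_\infty\in B$ such that $T_0^*(\xi_n-\xi_\infty)$ tends weakly to zero and is bounded away from zero in norm. For a small $\varepsilon>0$, put

$$Tu=\varepsilon\big(T_0u-\xi_\infty(T_0u)e\big),\qquad E=T^*B,\qquad t_n=T^*\xi_n.$$

For $\xi\in B$ we have $T^*\xi=\varepsilon T_0^*(\xi-\xi_\infty)$. So $E$ is convex and, for $\varepsilon$ small enough,

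$$0\in E\subseteq\{t:\|t\|\le1/4\},\qquad t_n\rightharpoonup0,\qquad\lambda_n:=\|t_n\|\ge\lambda_0>0.\tag{2}$$

We define operators through their scalarizations. Consider a family

$$\Phi(t)u=M_0u+M_1(t)u-q_0\qquad(t,u\in U),$$

where $M_0\in\mathcal L(U,U)$, $q_0\in U$, and $M_1:U\to\mathcal L(U,U)$ is bounded and linear. Define $b(u,d)\in U$ by $(t,b(u,d))=(M_1(t)u,d)$ for all $t$, and put

$$\langle A^\Phi u,d\rangle=(M_0u-q_0,d)\,e+Tb(u,d).$$

The operator $A^\Phi$ is continuous and affine, and depends linearly on $\Phi$. Directly from the definition,

$$\xi\langle A^\Phi u,d\rangle=(\Phi(T^*\xi)u,d)\quad(\xi\in B),\qquad\|A^\Phi u\|\le(\|e\|+2\|T\|)\sup_{\|t\|\le1}\|\Phi(t)u\|.\tag{3}$$

Thus $A^\Phi$ is strongly monotone if the maps $\Phi(t)$, $t\in E$, are strongly monotone with a common modulus. By Proposition 2.3, its unconstrained solution set consists of the zeros of these maps.

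Fix a bijection $\pi:\mathbb N^2\to\mathbb N$ and set

$$Z(t)v=\sum_{k,j}(t,f_k)(v,f_j)f_{\pi(k,j)},\qquad L(t)=Z(t)+Z(t)^*,\qquad M(t)=I+L(t).$$

We have $(Z(t)v,Z(t')v')=(t,t')(v,v')$. Hence $\|L(t)\|\le2\|t\|$, and $M(t)\ge\frac12I$ for $t\in E$.

The operators $Z_n=Z(t_n/\lambda_n)$ are isometries. Since $Z(t)^*f_{\pi(k,j)}=(t,f_k)f_j$, it follows from (2) that

$$\|Z_n^*v\|\to0\qquad\text{for every }v\in U.\tag{4}$$

**The limit problem is the unconstrained problem for $A=A^M$.** This operator is linear, symmetric and strongly monotone. It is the derivative of the strongly $\mathcal C$-convex quadratic map $F(u)=\frac12\langle Au,u\rangle$, and $WQ=WL=\{0\}$.

**Theorem 4.1** *For this operator $A$ and a set $X\subseteq U$, the following are equivalent:*

i) *$X$ is weakly compact, weakly connected, and contains $0$;*

ii) *there are hemicontinuous operators $A_n$, each strongly monotone with its own modulus, such that A2 holds, the unconstrained solution sets $WQ_n$ are uniformly bounded, and $w\text{-Lim}\,WQ_n=X$;*

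iii) *statement* ii) *holds with continuous affine operators $A_n$ for which the unconstrained data are admissible.*

The proof of i) ⇒ iii) has two parts. First we build a linear system whose solution follows a prescribed polynomial path as a parameter varies. Then we insert this system into $A$ in a way that pointwise convergence cannot detect.

**Lemma 4.1** *Let $H$ be a separable Hilbert space, let $p:[0,1]\to H$ be a polynomial with $p(0)=0$, and let $R>0$. Let $H'\subseteq H$ be an infinite dimensional closed subspace orthogonal to the coefficients of $p$.*

*There are $q\in H'$ with $\|q\|=R$, an operator $D_0$ on $H$, and skew-adjoint operators $N(\tau)$ on $H$ depending linearly on $\tau\in U$, such that:*

i) *$(D_0g,g)\ge\mu\|g\|^2$ for some $\mu>0$ and all $g$;*

ii) *$\|N(\tau)\|\le\|\tau\|$, and $\|\tau\|\,|(q,g)|\le R\|N(\tau)g\|$ for all $g$;*

iii) *with $D(\tau)=D_0+N(\tau)$ and $s=(1+\|\tau\|^2)^{-1}$,*
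$$D(\tau)^{-1}q=p(s)+h,\qquad\text{where }h\in H'\text{ and }\|h\|\le2R.$$

*If $p=0$, one can take $D_0=I$.*

*Proof.* Write $p(s)=\sum_{j=1}^ms^jw_j$, and identify $H'$ isometrically with $(\mathbb R\times U)^m$. A vector of $H$ then has the form $g=(x;(a_j,b_j)_{j\le m})$ with $x\perp H'$. Put

$$a_0=0,\qquad\Lambda a=R^{-1}\sum_{j=1}^m2^{j-1}a_jw_j,\qquad\kappa=(1+2\|\Lambda\|^2)^{-1},$$

and define

$$D_0g=\big(\kappa(x-\Lambda a);\ (a_j-\tfrac12a_{j-1},\ b_j)_j\big),\qquad N(\tau)g=\big(0;\ ((\tau,b_j),\ -a_j\tau)_j\big).$$

Let $q$ have $a_1=R$ and all other components zero.

Statement i) follows from $\kappa\|\Lambda\|^2\le\frac12$ and

$$(D_0g,g)\ge\frac\kappa2\|x\|^2+\frac{1-\kappa\|\Lambda\|^2}{2}\sum_ja_j^2+\sum_j\|b_j\|^2.$$

The operator $N(\tau)$ is skew-adjoint, and $|a_1|\,\|\tau\|\le\|N(\tau)g\|\le\|\tau\|\,\|g\|$. Since $(q,g)=Ra_1$, this gives ii).

The equation $D(\tau)g=q$ reads

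$$b_j=a_j\tau,\qquad a_1=Rs,\qquad a_j=\tfrac12s\,a_{j-1}\ \ (j\ge2),\qquad x=\Lambda a.$$

Hence $a_j=R2^{1-j}s^j$ and $x=p(s)$. The component $h$ in $H'$ satisfies $\|h\|^2=\sum_ja_j^2/s\le\frac43R^2$, which proves iii).

If $p=0$, taking $m=1$ gives $\Lambda=0$ and $D_0=I$. □

**Proposition 4.1** *Let $r,R>0$, and let $p_n:[0,1]\to U$ be polynomials with $p_n(0)=0$ and $\|p_n(s)\|\le r$. There are continuous affine, strongly monotone operators $A_n$ such that:*

i) *the unconstrained data are admissible;*

ii) *the sets $WQ_n$ are uniformly bounded;*

iii) *the Hausdorff distance, for $|\cdot|$, between $WQ_n$ and $p_n([0,1])$ tends to zero.*

*Proof.* Fix $n$ and write $Z=Z_n$ and $\lambda=\lambda_n$. The constants $k_0,k_1$ below do not depend on $n$.

*Step 1: a splitting of $U$.* Let $H=\ker Z^*$, with orthogonal projection $P=I-ZZ^*$. This space is infinite dimensional, since it contains the range of $Z(t)$ for every $t\perp t_n$. Define $\iota:H\to U$ and $\Gamma:U\to H$ by

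$$\iota g=g-\lambda^{-1}Zg,\qquad\Gamma u=-\lambda PZ^*u.$$

Then $\Gamma\iota$ is the identity of $H$. So $\Pi=\iota\Gamma$ is a projection, and $\Pi'=I-\Pi$ satisfies $\Pi'\iota=0$. By (2), all these operators are bounded uniformly in $n$.

Using $\iota^*=P(I-\lambda^{-1}Z^*)$, $M(t_n)=I+\lambda Z+\lambda Z^*$ and $PZ=0$, we find

$$\iota^*M(t_n)=P\big((\lambda-\lambda^{-1})I-Z^*\big)Z^*.$$

Consequently,

$$\|\Gamma v\|+\|\iota^*M(t_n)v\|\le k_0\|Z^*v\|.\tag{5}$$

*Step 2: the perturbed operator.* Let $H'$ consist of the vectors of $H$ that are orthogonal to $f_1,\dots,f_n$ and to the coefficients of $Pp_n$. Apply Lemma 4.1 to $Pp_n$, $H'$ and $R$.

Take $0<\delta\le1/n$ with $\delta\|D_0\|\le1$. Put $\tau=(t-t_n)/\delta$ and define

$$\begin{aligned}\Phi_n(t)u={}&\Pi'^*M(t)\Pi'u+\Pi^*L(t-t_n)\Pi'u-\Pi'^*L(t-t_n)\Pi u\\&+\delta\,\Gamma^*\big(D(\tau)\Gamma u-q\big).\end{aligned}\tag{6}$$

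Since $\delta D(\tau)=\delta D_0+N(t-t_n)$, this family has the form required in (3). Let $A_n=A^{\Phi_n}$.

As $L(t-t_n)=M(t)-M(t_n)$, the first two terms in (6) add up to $M(t)\Pi'u-\Pi^*M(t_n)\Pi'u$. Therefore

$$\begin{aligned}\Phi_n(t)v-M(t)v={}&-\Gamma^*\iota^*M(t_n)v+\big(\Pi^*M(t_n)-M(t)-\Pi'^*L(t-t_n)\big)\iota\Gamma v\\&+\Gamma^*\big(\delta D_0+N(t-t_n)\big)\Gamma v-\delta\Gamma^*q.\end{aligned}$$

By (3) and (5), for every permitted $\delta$,

$$\|A_nv-Av\|\le k_1\big(\|Z_n^*v\|+1/n\big).$$

Together with (4), this proves A2. It also shows that the $A_n$ are uniformly bounded on bounded sets, which gives A3.

The second and third terms in (6) together form a skew-adjoint operator. Hence, for $t\in E$ and $d=u-v$,

$$(\Phi_n(t)u-\Phi_n(t)v,d)\ge\tfrac12\|\Pi'd\|^2+\delta\mu\|\Gamma d\|^2.$$

Since $d=\Pi'd+\iota\Gamma d$, the operator $A_n$ is strongly monotone. This proves i). By the Lax-Milgram lemma, each $\Phi_n(t)$ with $t\in E$ has a unique zero $u(t)$, and

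$$WQ_n=\{u(t):t\in E\}.$$

*Step 3: the choice of $\delta$.* In this step $n$ is fixed, and $\beta$ denotes constants that may depend on $n$ but not on $\delta$ or $t\in E$. Write $u=u(t)$, $g=\Gamma u$ and $\bar g=D(\tau)^{-1}q$.

Taking the inner product of $\Phi_n(t)u=0$ with $u$ gives

$$\tfrac12\|\Pi'u\|^2+\delta\mu\|g\|^2\le\delta(q,g).\tag{7}$$

Thus $\|g\|\le\beta$ and $\|\Pi'u\|\le\beta\sqrt\delta$. Applying $\iota^*$ to the same equation and dividing by $\delta$ gives

$$D(\tau)g-q=-\iota^*L(\tau)\Pi'u,\qquad\text{so}\qquad\|D(\tau)g-q\|\le\beta\sqrt\delta\,\|\tau\|.\tag{8}$$

If $\|\tau\|\le\delta^{-1/4}$, then (8) and $\|D(\tau)^{-1}\|\le1/\mu$ yield $\|g-\bar g\|\le\beta\delta^{1/4}$.

If $\|\tau\|>\delta^{-1/4}$, then (8) yields $\|N(\tau)g\|\le\beta(1+\sqrt\delta\|\tau\|)$. By (7) and Lemma 4.1 ii),

$$\mu\|g\|^2\le(q,g)\le R\,\frac{\|N(\tau)g\|}{\|\tau\|}\le\beta\delta^{1/4}.$$

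The same bound holds for $\bar g$, because $\mu\|\bar g\|^2\le(q,\bar g)$ and $N(\tau)\bar g=q-D_0\bar g$.

Since $u=\iota g+\Pi'u$, in both cases

$$\|u(t)-\iota\bar g\|\le\beta\delta^{1/8}.\tag{9}$$

Now fix $\delta$ so small that the right side of (9) is at most $1/n$, and so that $p_n$ has oscillation at most $1/n$ on $[0,s_\delta]$, where $s_\delta=\delta^2/(\delta^2+\lambda^2)$.

*Step 4: the solution set.* Let $s=(1+\|\tau\|^2)^{-1}$. Lemma 4.1 gives $\bar g=Pp_n(s)+h$, and therefore

$$\iota\bar g=p_n(s)+h+Z_ny,\qquad y=-Z_n^*p_n(s)-\lambda^{-1}\bar g.$$

Here $h\in H'$, $\|h\|\le2R$ and $\|y\|\le r+(r+2R)/\lambda_0$. With (9), this proves ii). Moreover,

$$|h|\le2^{-n}\|h\|,\qquad|Z_ny|\le\|y\|\sum_j2^{-j}\|Z_n^*f_j\|,\tag{10}$$

and the last sum tends to zero by (4). Hence $|u(t)-p_n(s)|\to0$ uniformly for $t\in E$.

Finally, $E$ contains the segment from $t_n$ to $0$. On this segment $s$ takes every value in $[s_\delta,1]$. By the choice of $\delta$, statement iii) follows. □

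*Proof of Theorem 4.1.* The implication iii) ⇒ ii) is clear.

i) ⇒ iii). Let $X$ lie in the ball of radius $r$ about $0$. For the norm $|\cdot|$, the set $X$ is compact and connected. It therefore contains a finite chain that starts at $0$, has steps shorter than $1/n$, and includes a $1/n$-net of $X$.

Join consecutive points by segments. This gives a path on $[0,1]$ whose image is within Hausdorff distance $1/n$ of $X$. Approximate the path in norm, within $1/n$, by a Bernstein polynomial $p_n$. Then $p_n(0)=0$ and $\|p_n(s)\|\le r$. Proposition 4.1, with $R=1$, gives iii).

ii) ⇒ i). By the Browder-Minty theorem, for each $\xi\in B$ the strongly monotone, hemicontinuous operator $u\mapsto\xi\circ A_nu$ has a unique zero $u_n(\xi)$. These zeros form $WQ_n$. If $\alpha_n$ is the modulus of $A_n$, then

$$\alpha_n\|u_n(\xi)-u_n(\xi')\|\le\|\xi-\xi'\|\,\|A_nu_n(\xi)\|.$$

So $WQ_n$ is a continuous image of $B$ and is connected. Its Hausdorff limit $X$ is weakly compact and weakly connected.

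Fix $\xi\in B$, and let $u\in X$ be the weak limit of a subsequence of $(u_n(\xi))$. Monotonicity gives $\xi\langle A_nv,v-u_n(\xi)\rangle\ge0$ for every $v$. By A2, $\xi\langle Av,v-u\rangle\ge0$. Taking $v=u/2$ gives $\xi\langle Au,u\rangle\le0$, so $u=0$. □

Connectedness is also lost when the constraints may depend on the solution.

**Theorem 4.2** *Let $A$ be as above, let $S\equiv U$, and let $X$ be any weakly compact set containing $0$. There are admissible data $A_n,S_n$ such that:*

i) *each $A_n$ is affine and strongly monotone;*

ii) *each $S_n(u)$ is defined by one linear inequality whose coefficients depend continuously on $u$;*

iii) *the sets $WQ_n$ are uniformly bounded and $w\text{-Lim}\,WQ_n=X$.*

*Proof.* Let $X$ lie in the ball of radius $r$ about $0$. Use the construction of Proposition 4.1 with $p_n=0$, $D_0=I$ and $R=2r+2$, and keep its notation. The unconstrained solution sets, which we now call $W_n$, are uniformly bounded and converge to $\{0\}$.

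Choose a finite $1/n$-net $X_n\subseteq X$ for $|\cdot|$, and put

$$Y_n=\{\iota(Px+q/2):x\in X_n\}.$$

These sets are uniformly bounded, and they converge to $X$ by (10). Define

$$\rho_n(u)=\operatorname{dist}(u,Y_n)+\max\{0,\ \|q-\Gamma u\|-(q-\Gamma u,\Gamma u)\},$$

$$S_n(u)=\{v:\ (q-\Gamma u,\Gamma v-\Gamma u)\le\rho_n(u)\},$$

where the distance is taken in $\|\cdot\|$.

Every $S_n(u)$ contains $\{v:\|\Gamma v\|\le1\}$. This set contains the unit ball, since $\|\Gamma\|\le1$. By (4) and (5), it also contains any given $v$ for large $n$. Thus S1 and S2 hold.

Let $u=\iota g\in Y_n$, with $g=Px+q/2$. Then $\Gamma u=g$ and

$$(q-g,g)=\frac{R^2}4-\|Px\|^2\ge\frac R2+\|Px\|\ge\|q-g\|.$$

So $\rho_n(u)=0$ and $u\in S_n(u)$. Formula (6) gives $\Phi_n(t_n)u=\delta\Gamma^*(g-q)$. Hence

$$\xi_n\langle A_nu,v-u\rangle=-\delta(q-g,\Gamma v-g)\ge0\qquad\forall\,v\in S_n(u),$$

and $u\in WQ_n$.

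If $u\notin Y_n$, then $\rho_n(u)>0$, so $u\in int\,S_n(u)$. By Proposition 2.3, such a point belongs to $WQ_n$ exactly when it belongs to $W_n$. Therefore $WQ_n=W_n\cup Y_n$, and these sets converge to $X$. □

**Example 4.1** Let $U=\ell^2$, $V=\mathbb R\times\ell^2$ and $\mathcal C=\{(r,y):r\ge\|y\|\}$. We may take $Tu=(0,u/4)$. The limit problem is then the minimization of

$$F(u)=\Big(\frac12\sum_ju_j^2,\ \ \frac14\Big(\sum_ju_ju_{\pi(k,j)}\Big)_{k\ge1}\Big).$$

Its only solution is $0$, and $F(u)\in int\,\mathcal C$ for every $u\ne0$. Nevertheless, any closed ball containing $0$, any arc issuing from $0$, and any Hilbert cube containing $0$ is the weak limit of the solution sets of admissible unconstrained perturbations.

**Remark 4.1** The moduli of strong monotonicity cannot be bounded away from zero when $X\neq\{0\}$ in Theorem 4.1. Indeed, every unconstrained solution $u\in WQ_n$ satisfies

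$$\alpha_n\|u\|\le\|A_n0\|\sup_{\xi\in B}\|\xi\|,$$

and the right side tends to zero by A2. On the other hand, $\varepsilon$ can be chosen arbitrarily small. So $A$ can be taken arbitrarily close in norm to the operator $u\mapsto(u,\cdot)e$, which defines a scalar problem.

## 5 Conclusions

For closed, convex, pointed cones with nonempty interior in reflexive spaces, we have shown the following.

- ▷ Each of the three upper convergence theorems of [10] is true exactly under condition $(\mathcal K)$.
- ▷ If $(\mathcal K)$ fails, there is a linear problem with a unique solution for which every feasible point is a weak limit of solutions, with only the constraints perturbed.
- ▷ If, in addition, $U$ is a separable Hilbert space, one strongly convex quadratic problem has every weakly compact connected set containing its solution as a limit. For the unconstrained perturbations of Theorem 4.1 ii), there are no other limits.
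- ▷ For the same problem, solution-dependent constraints produce every weakly compact set containing the solution.

The perturbations in Section 4 are monotone but need not be derivatives of convex maps. We have not determined the possible limits under convex perturbations of $F$, nor extended Theorem 4.1 beyond Hilbert spaces.

## References

[1] J. Cuntz, Simple C*-algebras generated by isometries, *Comm. Math. Phys.* 57 (1977) 173–185.

[2] A. Daniilidis and N. Hadjisavvas, Existence theorems for vector variational inequalities, *Bull. Austral. Math. Soc.* 54 (1996) 473–481.

[3] Z.M. Fang and S.J. Li, Upper semicontinuity of solution maps for a parametric weak vector variational inequality, *J. Inequal. Appl.* (2010), Article ID 482726.

[4] Z.M. Fang, S.J. Li and K.L. Teo, Painlevé-Kuratowski convergences for the solution sets of set-valued weak vector variational inequalities, *J. Inequal. Appl.* (2008), Article ID 435719.

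[5] T. Kailath, *Linear Systems*, Prentice-Hall, Englewood Cliffs, 1980.

[6] G.M. Lee, D.S. Kim, B.S. Lee and N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, *Nonlinear Anal.* 34 (1998) 745–765.

[7] S.J. Li, G.Y. Chen and K.L. Teo, On the stability of generalized vector quasi-variational inequality problems, *J. Optim. Theory Appl.* 113 (2002) 283–295.

[8] M.B. Lignola and J. Morgan, Semicontinuity and episemicontinuity: equivalence and applications, *Boll. Un. Mat. Ital.* 8-B (1994).

[9] M.B. Lignola and J. Morgan, Convergence of solutions of quasi-variational inequalities and applications, *Topol. Methods Nonlinear Anal.* 10 (1997) 375–385.

[10] M.B. Lignola, J. Morgan and V. Scalzo, Vector quasi-variational inequalities under perturbations, *Pac. J. Optim.* 2 (2006) 599–609.

[11] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

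[12] U. Mosco, Convergence of convex sets and of solutions of variational inequalities, *Adv. Math.* 3 (1969) 510–585.

[13] S.J. Yu and J.C. Yao, On vector variational inequalities, *J. Optim. Theory Appl.* 89 (1996) 749–769.
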